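\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[ruled,noline]{algorithm2e}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{The Price of Log-Concavity in Differentially Private Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Many differentially private (DP) estimators have a log-concave distribution given the data. We ask how quickly the feasible set of any such estimator can grow with the sample size. We first find the exact rate at which the dispersion of a log-concave $(\epsilon,\delta)$-DP mechanism on $\rr^d$ can change between neighboring datasets, allowing the shape of its distribution to depend on the data arbitrarily. This rate, $\beta_d$, is determined by the gamma distribution and, in the usual parameter range, has order $\epsilon/(\log(1/\delta)+\sqrt{d\log(1/\delta)})$. In one dimension it follows that smooth sensitivity is nearly optimal among log-concave mechanisms at every dataset. We then show that $n$ observations can be located in a ball of radius $\exp(\Lambda_d n+o(n))$, and no larger, where $\beta_d/2\le\Lambda_d<\beta_d$. We determine $\Lambda_d$ exactly when $d=1$, and with its leading constant as $\delta\to0$ or $d\to\infty$. In high dimensions the optimum is approached by a new estimator with ellipsoidal noise, whose exponent is asymptotically twice the best possible with noise of a fixed shape. We also obtain lower bounds for the Tukey median and the deepest regression.
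\end{abstract}

\maketitle

\section{Introduction}

Differential privacy (Dwork et al., 2006a,b) is most simply achieved by adding noise proportional to the worst-case influence of an observation. For a robust estimator this is wasteful, because the worst case is governed by the size of the parameter space. The smooth sensitivity framework of Nissim, Raskhodnikova, and Smith (2007) lets the noise scale depend on the data, provided that it changes by a factor of at most $e^\beta$ between neighboring datasets.

Cumings-Menon (2022) uses this framework to privatize the Tukey median and the deepest regression. That paper deliberately confines itself to estimators that are log-concave given the data, because they have finite moments and monotone likelihood ratios. Its simulations also indicate that the diameter of the feasible set $\Theta$ can grow exponentially in $n$ without affecting the output. Taken together, these two features raise a question. What is the best exponent that \emph{any} log-concave mechanism can achieve? The class is much larger than the smooth sensitivity mechanisms. It contains Gaussian noise with a data-dependent covariance, the exponential mechanism with any convex loss on a convex set, and a draw from any log-concave posterior.

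Our first result is that every mechanism in this class has a smooth scale. Let $G\sim\textup{Gamma}(d,1)$, and let $\beta_d$ be the largest $b$ for which $G$ and $e^bG$ are $(\epsilon,\delta)$-indistinguishable. We exhibit a measure of dispersion that changes by a factor of at most $e^{\beta_d}$ between neighbors for every log-concave mechanism. Laplace noise attains this bound for all $d$, $\epsilon$, and $\delta$. With $L=\log(1/\delta)$, the order of $\beta_d$ is $\epsilon/(L+\sqrt{dL})$, whereas the values of $\beta$ in the two papers above have order $\epsilon/(L+d)$.

One consequence is that log-concavity is costly even in one dimension. Estimating a Gaussian mean in $[-R,R]$ with a log-concave mechanism takes order $\log(R)\log(1/\delta)/\epsilon$ observations for large $R$. Without this restriction, order $\log(1/\delta)/\epsilon$ observations suffice for every $R$, and order $\log(R)/\epsilon$ suffice even under pure DP (Karwa and Vadhan, 2018).

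Our second result concerns the best exponent $\Lambda_d$ for locating a dataset to within a constant multiple of one plus its diameter. We prove
\[
\frac{\beta_d}{2}\le\Lambda_d\le\min_{1\le j\le d}\frac{j}{j+1}\beta_j .
\]
The upper bound uses Brouwer's theorem to find a dataset on which the output is dispersed in all directions at once. The two sides agree when $d=1$, and asymptotically as $\delta\to0$. Noise of a fixed shape never exceeds the left side. As $d\to\infty$, however, the right side is the correct one, and we approach it with an explicit estimator that adapts the shape of its noise to the data.

Notation is fixed in the next subsection, and Section \ref{sec:prelim} collects definitions and related work. Section \ref{sec:beta} derives $\beta_d$ and its consequences for real-valued statistics. Section \ref{sec:est} treats location and regression estimators, and Section \ref{sec:disc} describes what remains open. The estimates of the size of $\beta_d$ are proved in Appendix \ref{app}.

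\subsection{Notation}

A dataset $D$ is a multiset of $n$ records. We write $\dist(D,D')$ for the number of records that must be replaced to turn $D$ into $D'$, and call datasets at distance one \emph{neighbors}. For records in $\rr^d$, $\bar x(D)$ is their mean and $\diam(D)$ is their diameter in the Euclidean norm $\|\cdot\|$. The closed Euclidean unit ball is $B$, the coordinate vectors are $e_1,\dots,e_d$, the semidefinite order is $\preceq$, and $x_\pm=\max(\pm x,0)$.

Throughout, $\epsilon>0$, $0<\delta\le1/4$, and $L=\log(1/\delta)$. Some statements about orders of magnitude also assume
\begin{equation}\label{eq:usual}
\epsilon\le1,\qquad \delta\le\epsilon^2/10^4 .
\end{equation}
The variable $G\sim\textup{Gamma}(d,1)$ has distribution function $F$ and quantile function $Q$. The positive constants $c,C$ are universal, while $c_*,C_*$ may depend on $d,\epsilon,\delta$ only. Their values can change from line to line.

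\section{Preliminaries}\label{sec:prelim}

\subsection{Differential Privacy and Smooth Sensitivity}

\begin{definition}
(Dwork et al., 2006a,b) Distributions $\mu,\nu$ are \emph{$(\epsilon,\delta)$-indistinguishable} if $\mu(A)\le e^\epsilon\nu(A)+\delta$ and $\nu(A)\le e^\epsilon\mu(A)+\delta$ for all measurable $A$. A mechanism $M$ is \emph{$(\epsilon,\delta)$-DP} if this holds for the distributions of $M(D)$ and $M(D')$ whenever $D,D'$ are neighbors.
\end{definition}

If $\mu,\nu$ have positive densities and $\ell=\log(d\mu/d\nu)$ is the \emph{privacy loss}, then
\begin{equation}\label{eq:loss}
\sup_A\{\mu(A)-e^\epsilon\nu(A)\}=E_\mu(1-e^{\epsilon-\ell})_+ .
\end{equation}

\begin{definition}
(Nissim et al., 2007) Given a norm $\|\cdot\|_*$, the \emph{local sensitivity} $LS_f(D)$ of a statistic $f$ is the supremum of $\|f(D)-f(D')\|_*$ over neighbors $D'$ of $D$. A function $S\ge LS_f$ with $S(D)\le e^\beta S(D')$ for all neighbors is a \emph{$\beta$-smooth upper bound}. The smallest one is the \emph{$\beta$-smooth sensitivity}
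\[
S^\star_{f,\beta}(D)=\sup_{D'}e^{-\beta\dist(D,D')}LS_f(D').
\]
\end{definition}

We use the Euclidean norm unless another is specified.

\subsection{Log-Concave Mechanisms}

A distribution on $\rr^d$ is log-concave if it has a log-concave density on some affine subspace. This property is preserved by affine maps. We call $M$ \emph{log-concave} if $M(D)$ has a log-concave distribution for every $D$. We then write
\[
m(D)=E\,M(D),\qquad \Sigma(D)=\operatorname{Cov}M(D),\qquad \sigma(D)=(\det\Sigma(D))^{1/(2d)} .
\]
Note that $E\|M(D)-m(D)\|^2\ge d\,\sigma(D)^2$. We need the following standard facts.

\begin{lemma}\label{lem:standard}
(Borell, 1974; Lov\'asz and Vempala, 2007) Let $X$ be log-concave in $\rr^d$.
\begin{enumerate}
\item[(i)] If $P(\|X\|\le t)\ge2/3$, then $E\|X\|^2\le Ct^2$.
\item[(ii)] If the covariance $\Sigma$ of $X$ is nonsingular, its density is at most $\kappa_d(\det\Sigma)^{-1/2}$, where $\kappa_d$ depends only on $d$ and $\kappa_1=1$.
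\item[(iii)] If $d=1$, then $P(X\ge EX)\ge1/e$.
\end{enumerate}
\end{lemma}

\subsection{Statistical Depth}

The halfspace depth of $\theta$ is $\min_{u\ne0}\#\{i:u^\top(x_i-\theta)\ge0\}$ (Tukey, 1975). For records $(x_i,y_i)\in\rr^{d-1}\times\rr$, the regression depth of $\theta\in\rr^d$ is
\[
\min_{u\neq0}\#\{i:(1,x_i^\top)u\cdot\operatorname{sign}(y_i-(1,x_i^\top)\theta)\ge0\}
\]
(Rousseeuw and Hubert, 1999). The \emph{Tukey median} and the \emph{deepest regression} are points in the convex hull of the respective maximizers over $\Theta$. Our results hold for every rule for choosing these points.

\subsection{Related Literature}

The closest work studies which noise distributions can be scaled to smooth sensitivity. Nissim et al.\ (2007) treat Laplace, Gaussian, and polynomially decaying noise. Cumings-Menon (2022, Theorem 2) raises the admissible value for Laplace noise to $\beta=\epsilon/(2Q(1-\delta))$. Bun and Steinke (2019) construct noise for concentrated DP and show that its tails must be heavy. Hlad\'ik and T\v{e}tek (2024) and Yamamoto and Shibuya (2026) refine the noise for pure DP. All of these concern one distribution that is shifted and rescaled, while our lower bounds permit an unrelated log-concave distribution at each dataset.

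That a $\beta$ of order $\epsilon/(L+\sqrt{dL})$ \emph{suffices} for Gaussian noise is implicit in analyses of Gaussians with nearby covariances, such as Kothari et al.\ (2022) and Alabi et al.\ (2023). What we add on this point is the exact constant and the converse.

Vinterbo (2022), Awan and Dong (2022), and Awan and Ramasethu (2023) study log-concave noise that does not depend on the data. Asi and Duchi (2020) study instance optimality without a shape constraint, using mechanisms that are generally not log-concave. Without a shape constraint, the dependence on the range can be nearly eliminated even for worst-case data (Bun et al., 2015). We are not aware of an earlier separation between log-concave and general mechanisms in their dependence on the range.

Several tools are borrowed. Noise with density proportional to $\exp(-\|z\|_*)$ is due to Hardt and Talwar (2010). Lemma \ref{lem:star} is a crossing argument of the kind used for the star order (Barlow and Proschan, 1975), and the gamma distribution plays a similar extremal role in Fradelizi et al.\ (2016). Fixed point arguments also give lower bounds for replicable algorithms (Chase et al., 2023). The update in Algorithm \ref{alg} resembles those of Tyler (1987) and Khachiyan (1996). Deducing its stability from monotonicity and a conserved quantity follows an idea of Crandall and Tartar (1980).

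\section{Optimal Bounds for $\beta$-Smooth Sensitivity}\label{sec:beta}

This section defines $\beta_d$, proves that no log-concave mechanism exceeds it, and shows how to use it. Let
\[
\phi(p)=\max\{0,\;e^{-\epsilon}(p-\delta),\;1-\delta-e^\epsilon(1-p)\}.
\]
This function is nondecreasing, and indistinguishable distributions satisfy $\mu(A)\ge\phi(\nu(A))$ for all $A$. It vanishes on $[0,\delta]$ and satisfies $0<\phi(p)<\min(p,1-\delta)$ on $(\delta,1)$. Define
\begin{equation}\label{eq:beta}
\beta_d=\beta_d(\epsilon,\delta)=\min_{\delta<p<1}\log\frac{Q(p)}{Q(\phi(p))}.
\end{equation}
The objective is continuous and positive, and it diverges at both endpoints. Hence the minimum is positive and is attained at some $p^\star$.

\begin{lemma}\label{lem:beta}
Let $Z$ have density proportional to $\exp(-\|z\|_*)$ for a norm $\|\cdot\|_*$ on $\rr^d$.
\begin{enumerate}
\item[(i)] $Z$ and $e^bZ$ are $(\epsilon,\delta)$-indistinguishable if and only if $|b|\le\beta_d$.
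\item[(ii)] For $0<\eta\le1$, $\beta_d(\eta\epsilon,\delta)\ge\eta\beta_d(\epsilon,\delta)$.
\item[(iii)] Under \eqref{eq:usual},
\[
\frac{\epsilon}{2(L+\sqrt{dL})}\le\beta_d\le\frac{11\epsilon}{L+\sqrt{dL}}.
\]
\item[(iv)] With the other parameters fixed, $\beta_d\sim\epsilon/L$ as $\delta\to0$, and $\beta_d\sim\tau/\sqrt d$ as $d\to\infty$. Here $\tau=\tau(\epsilon,\delta)$ is the largest $x$ for which $N(0,1)$ and $N(x,1)$ are $(\epsilon,\delta)$-indistinguishable, and it is continuous in $\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Recall that $\|Z\|_*$ has the distribution of $G$. For (i) we may take $b>0$. The likelihood ratio is monotone in $\|z\|_*$, so it is enough to check $P(Z\in A)\le e^\epsilon P(e^bZ\in A)+\delta$ on centered balls, and the reverse inequality on their complements. For the ball of radius $Q(p)$, these two conditions together say that $F(e^{-b}Q(p))\ge\phi(p)$. This holds for all $p$ exactly when $b\le\beta_d$.

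For $b\in\rr$, the privacy loss of $Z$ against $e^{-b}Z$ is
\begin{equation}\label{eq:ell}
\ell_b=(e^b-1)G-db,\qquad G=\|Z\|_* .
\end{equation}
It is convex in $b$ and vanishes at $b=0$, so $\ell_{\eta b}\le\eta\ell_b$. Therefore
\[
(1-e^{\eta\epsilon-\ell_{\eta b}})_+\le(1-e^{\eta(\epsilon-\ell_b)})_+\le(1-e^{\epsilon-\ell_b})_+ .
\]
Taking $b=\pm\beta_d$ and using \eqref{eq:loss} proves (ii). Parts (iii) and (iv) are proved in Appendix \ref{app}.
\end{proof}

We measure the dispersion of a distribution $\mu$ by the size of its smallest set of probability $p$,
\[
v_\mu(p)=\inf\{\vol(A)^{1/d}:\mu(A)\ge p\},\qquad 0<p<1,
\]
and write $v_D$ when $\mu$ is the distribution of $M(D)$. The next lemma says that these sets grow no faster than they do for Laplace noise.

\begin{lemma}\label{lem:star}
If $\mu$ is log-concave on $\rr^d$, then $v_\mu(p)/Q(p)$ is nonincreasing in $p$.
\end{lemma}
\begin{proof}
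If $\mu$ is supported on a hyperplane, then $v_\mu=0$. Otherwise let $f$ be its density, and set
\[
g(r)=\sup\{y>0:\vol\{f>y\}^{1/d}>r\},\qquad \sup\emptyset=0 .
\]
For $0<\eta<1$, log-concavity gives $\{f>y_0^{1-\eta}y_1^\eta\}\supset(1-\eta)\{f>y_0\}+\eta\{f>y_1\}$. The Brunn--Minkowski inequality then shows that $g$ is log-concave. Since $g(r)$ is the decreasing rearrangement of $f$ evaluated at $r^d$, the largest probability of a set of volume $r^d$ is
\[
\Psi(r)=\int_0^r d\,s^{d-1}g(s)\,ds .
\]
Thus $v_\mu(p)$ is the smallest $r$ with $\Psi(r)=p$.

Fix $p$, put $a=Q(p)/v_\mu(p)$, and let $\Delta(r)=\Psi(r)-F(ar)$. This function vanishes at $0$, at $v_\mu(p)$, and at infinity. Almost everywhere,
\[
\Delta'(r)=r^{d-1}e^{-ar}\left(d\,g(r)e^{ar}-a^d/\Gamma(d)\right).
\]
Because $g(r)e^{ar}$ is log-concave, the set on which the last factor is nonnegative is an interval. So there are $0\le r_1\le r_2\le\infty$ such that $\Delta$ strictly decreases before $r_1$, is nondecreasing between $r_1$ and $r_2$, and decreases after $r_2$. The positive zero $v_\mu(p)$ must lie beyond $r_1$. From that point on, $\Delta$ is unimodal, starts at zero, and tends to zero. Hence $\Delta\ge0$ on $[v_\mu(p),\infty)$.

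For $p'>p$ this gives $\Psi(Q(p')/a)\ge p'$. Therefore $v_\mu(p')\le Q(p')/a$, which is the claim.
\end{proof}

\begin{theorem}\label{thm:limit}
For every log-concave $(\epsilon,\delta)$-DP mechanism on $\rr^d$ and all datasets $D,D'$,
\[
v_{D'}(p^\star)\le e^{\beta_d\dist(D,D')}\,v_D(p^\star).
\]
There is such a mechanism for which equality holds, with both sides positive, for a pair of datasets at each distance.
\end{theorem}
\begin{proof}
It is enough to consider neighbors. A set of probability at least $p^\star$ under $M(D)$ has probability at least $\phi(p^\star)$ under $M(D')$, so $v_{D'}(\phi(p^\star))\le v_D(p^\star)$. By Lemma \ref{lem:star} and \eqref{eq:beta},
\[
v_{D'}(p^\star)\le\frac{Q(p^\star)}{Q(\phi(p^\star))}\,v_{D'}(\phi(p^\star))\le e^{\beta_d}v_D(p^\star).
\]
For equality, take $M(D)=e^{\beta_dk(D)}Z$, where $k(D)$ counts the records equal to a given value and $Z$ is as in Lemma \ref{lem:beta}.
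\end{proof}

Conversely, every $\beta<\beta_d$ can be used to release any statistic. Taking $\|\cdot\|_*$ to be the $L^1$ norm in the next theorem gives independent Laplace noise in each coordinate.

\begin{theorem}\label{thm:attain}
Let $0<\alpha<\epsilon$ and $\beta\le\beta_d(\epsilon-\alpha,\delta)$; in particular, $\beta=(1-\alpha/\epsilon)\beta_d$ is allowed. Let $S$ be a positive $\beta$-smooth upper bound for $f$ in the norm $\|\cdot\|_*$, and let $Z$ be as in Lemma \ref{lem:beta}. Then $M(D)=f(D)+S(D)Z/\alpha$ is log-concave and $(\epsilon,\delta)$-DP.
\end{theorem}
\begin{proof}
As in Nissim et al.\ (2007), we change the scale and then the location. For neighbors $D,D'$,
\[
P(M(D)\in A)\le e^{\epsilon-\alpha}P(f(D)+S(D')Z/\alpha\in A)+\delta\le e^\epsilon P(M(D')\in A)+\delta .
\]
The first step is Lemma \ref{lem:beta}(i). The second holds because $\|f(D)-f(D')\|_*\le S(D')$, so the shift changes the density by a factor of at most $e^\alpha$. The particular value of $\beta$ comes from Lemma \ref{lem:beta}(ii).
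\end{proof}

To apply Theorem \ref{thm:limit}, we restate it in terms of moments and record how far the mean can move.

\begin{lemma}\label{lem:moments}
Let $M$ be log-concave and $(\epsilon,\delta)$-DP.
\begin{enumerate}
\item[(i)] For all $D,D'$, $\sigma(D')\le C_*e^{\beta_d\dist(D,D')}\sigma(D)$.
\item[(ii)] For neighbors $D,D'$ and $u\in\rr^d$,
\[
E\big(u^\top(M(D')-m(D))\big)^2\le Ce^\epsilon\,u^\top\Sigma(D)u .
\]
In particular, $\Sigma(D')\preceq C_*\Sigma(D)$ and $m(D')-m(D)\in C_*\Sigma(D)^{1/2}B$.
\item[(iii)] Suppose each column of a $d\times d$ matrix $W$ is a difference $m(D')-m(D'')$, where $D',D''$ are within distance $2d$ of $D$. Then $\sigma(D)\ge c_*|\det W|^{1/d}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemma \ref{lem:standard}(ii), and Markov's inequality applied to the squared Mahalanobis distance, give
\begin{equation}\label{eq:vsigma}
(p/\kappa_d)^{1/d}\,\sigma(D)\le v_D(p)\le2\sqrt{d/(1-p)}\;\sigma(D).
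\end{equation}
All three terms vanish if $\Sigma(D)$ is singular. Part (i) now follows from Theorem \ref{thm:limit}.

For (ii), let $t^2=12e^\epsilon u^\top\Sigma(D)u$. By Chebyshev's inequality and privacy,
\[
P(|u^\top(M(D')-m(D))|>t)\le1/12+\delta\le1/3,
\]
and Lemma \ref{lem:standard}(i) applies. For (iii), iterating (ii) places every column of $W$ in $C_*\Sigma(D)^{1/2}B$. Hadamard's inequality then gives $|\det W|\le C_*^d\sigma(D)^d$.
\end{proof}

For real-valued statistics the constants can be tracked, and smooth sensitivity becomes a lower bound at every dataset.

\begin{theorem}\label{thm:instance}
Assume \eqref{eq:usual}, and let $M$ be a log-concave $(\epsilon,\delta)$-DP mechanism on $\rr$ with mean $m$ and standard deviation $\sigma$. Then, for every $D$,
\[
\sigma(D)\ge\frac{c}{L}\cdot\frac{S^\star_{m,\beta_1}(D)}{\epsilon}.
\]
Consequently, for every $\eta>0$, adding Laplace noise of scale $S^\star_{m,\beta_1}(D)/(\eta\epsilon)$ to $m(D)$ is $((1+\eta)\epsilon,\delta)$-DP and has standard deviation at most $CL\sigma(D)/\eta$ at every dataset.
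\end{theorem}
\begin{proof}
We first locate $p^\star$. Here $Q(p)=-\log(1-p)$, and $\beta_1<\epsilon$ by Lemma \ref{lem:beta}(iii), since $L>9$. For $\delta<p\le1/2$ we have $\phi(p)\le e^{-\epsilon}p$, so convexity of $Q$ gives $Q(p)/Q(\phi(p))\ge e^\epsilon$. Hence $p^\star>1/2$. Also $Q(p^\star)=e^{\beta_1}Q(\phi(p^\star))\le eL$. With $k=\dist(D,D')$, \eqref{eq:vsigma}, Theorem \ref{thm:limit}, and Lemma \ref{lem:star} give
\begin{equation}\label{eq:onedim}
\frac{\sigma(D')}2\le v_{D'}(p^\star)\le e^{\beta_1k}v_D(p^\star)\le e^{\beta_1k}\frac{eL}{\log2}v_D(1/2)\le CLe^{\beta_1k}\sigma(D).
\end{equation}

Next let $\mu,\nu$ be the output distributions at neighbors $D,D'$. The positive part of $\nu-e^\epsilon\mu$ is dominated by $\nu$ and has mass at most $\delta$. By the Cauchy--Schwarz inequality, every $h\ge0$ satisfies
\[
E_\nu h\le e^\epsilon E_\mu h+(\delta E_\nu h^2)^{1/2},
\]
and the same holds with $\mu,\nu$ exchanged. Apply the first inequality to $(x-m(D))_+$ and the second to $(x-m(D))_-$. These functions have the same $\mu$-expectation, which is at most $\sigma(D)/2$. Using Lemma \ref{lem:moments}(ii),
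\[
m(D')-m(D)\le\sinh(\epsilon)\sigma(D)+C\sqrt\delta\,\sigma(D)\le C\epsilon\sigma(D).
\]
Reflection gives the same bound for $m(D)-m(D')$, so $LS_m\le C\epsilon\sigma$ at every dataset. Combining this with \eqref{eq:onedim} proves the lower bound. The last assertion follows from Theorem \ref{thm:attain}, applied with budget $(1+\eta)\epsilon$ and $\alpha=\eta\epsilon$. (It is trivial if $m$ is constant.)
\end{proof}

\begin{corollary}
Assume \eqref{eq:usual}. Suppose a log-concave $(\epsilon,\delta)$-DP mechanism, given $n$ draws from $N(\theta,1)$, is within $1$ of $\theta$ with probability at least $2/3$ for every $|\theta|\le R$. Then
\[
n\ge\frac2{\beta_1}\log\frac{cR}{L^2},\qquad\text{where}\quad\frac{2}{\beta_1}\ge\frac{2L}{11\epsilon}.
\]
\end{corollary}
\begin{proof}
By averaging, there are datasets $D_\pm$ with $P(|M(D_\pm)\mp R|\le1)\ge2/3$. Lemma \ref{lem:standard}(i) gives $\sigma(D_\pm)\le C$ and $|m(D_\pm)\mp R|\le C$. Join these datasets by a path of at most $n$ steps, and bound each step by applying Theorem \ref{thm:instance} at the nearer endpoint. This yields
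\[
2R-C\le C\epsilon L\sum_{0\le k\le n/2}e^{\beta_1k}\le CL^2e^{\beta_1n/2}.\qedhere
\]
\end{proof}

\section{Log-Concave Location and Regression Estimators}\label{sec:est}

In this section $\Theta=RB$. We ask very little of a location estimator, namely that it fall near the data.

\begin{definition}
For $K\ge1$, a mechanism is \emph{$K$-accurate} on $\Theta$ if every dataset with records in $\Theta$ satisfies
\[
P\big(\|M(D)-\bar x(D)\|\le K(1+\diam(D))\big)\ge2/3 .
\]
The \emph{range exponent} $\Lambda_d=\Lambda_d(\epsilon,\delta)$ is the supremum of the $\lambda$ for which there is a $K$ such that, for all large $n$, some log-concave $(\epsilon,\delta)$-DP mechanism is $K$-accurate on $e^{\lambda n}B$.
\end{definition}

Without log-concavity this exponent would be infinite, since one could round the records and apply the interior point algorithm of Bun et al.\ (2015) to each coordinate. We say that a log-concave mechanism has \emph{fixed shape} if it can be written as $f(D)+s(D)Z$, where $s(D)>0$ is a scalar and $Z$ has a density that does not depend on $D$.

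\begin{theorem}\label{thm:main}
For all $d\ge1$, $\epsilon>0$, and $0<\delta\le1/4$,
\begin{equation}\label{eq:main}
\frac{\beta_d}2\le\Lambda_d\le\min_{1\le j\le d}\frac j{j+1}\beta_j .
\end{equation}
In particular $\Lambda_1=\beta_1/2$, and under \eqref{eq:usual} the order of $\Lambda_d$ is $\epsilon/(L+\sqrt{dL})$. Moreover,
\[
\Lambda_d\sim\frac{\epsilon}{2\log(1/\delta)}\quad\text{as }\delta\to0,
\qquad\qquad
\Lambda_d\sim\beta_d\sim\frac{\tau(\epsilon,\delta)}{\sqrt d}\quad\text{as }d\to\infty .
\]
The range exponent of the mechanisms of fixed shape is exactly $\beta_d/2$.
\end{theorem}

The proof occupies the next three subsections. The first gives the upper bound in \eqref{eq:main}. The second treats fixed shapes, and so gives the lower bound. The limit $\delta\to0$ then follows from $\beta_d/2\le\Lambda_d\le\beta_1/2$ and Lemma \ref{lem:beta}(iv). The third subsection gives the limit $d\to\infty$.

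\subsection{Lower Bounds on the Error}

A path between two datasets only forces the output to spread in one direction, which leads to the rate $\beta_1$. To bring in $\beta_d$ we use a $d$-parameter family of datasets.

\begin{lemma}\label{lem:brouwer}
Let $M$ be log-concave and $(\epsilon,\delta)$-DP, and let $K\ge1$ and $R\ge4K\sqrt d$. Suppose $\|m(D)-\bar x(D)\|\le K(1+\diam(D))$ for all datasets with records in $\Theta$. Then some such dataset $D_0$ has at most $d+1$ distinct records and satisfies $\sigma(D_0)\ge c_*R/(Kn)$.
\end{lemma}
\begin{proof}
Let $a=R/\sqrt d$, $T=\lceil4K\sqrt d\rceil$, $\rho=a/T$, and $N=nT$. For each integer point $z\in[-N,N]^d$, let $D_z$ consist of the records
\[
\rho\left(\left\lfloor\frac{z_1+i}n\right\rfloor,\dots,\left\lfloor\frac{z_d+i}n\right\rfloor\right),\qquad i=0,\dots,n-1 .
\]
They lie in $[-a,a]^d\subset\Theta$, and their mean is $\rho z/n$. Each coordinate changes at most once as $i$ increases, so $D_z$ has at most $d+1$ distinct records and diameter at most $\rho\sqrt d=R/T$. Increasing $z_j$ by one changes only the record for which $n$ divides $z_j+i+1$. Hence $D_z$ and $D_{z+e_j}$ are neighbors.

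Divide each unit cube into the simplices whose vertices are obtained from its lowest corner by adding $e_1,\dots,e_d$ one at a time in some order (Kuhn, 1960). Let $\Phi:[-N,N]^d\to\rr^d$ be the continuous map that equals $m(D_z)$ at integer points and is affine on each simplex. We have
\[
\|\Phi(z)-\rho z/n\|\le K(1+R/T)\le a/2
\]
at integer points, and therefore everywhere by convexity.

For $y\in[-a/2,a/2]^d$, the map $w\mapsto y+w-\Phi(nw/\rho)$ sends $[-a,a]^d$ into itself. By Brouwer's theorem it has a fixed point, so $y$ is in the image of $\Phi$. The image thus has volume at least $a^d$. It follows that on some simplex the Jacobian matrix $W$ of $\Phi$ satisfies
\[
|\det W|^{1/d}\ge a/(2N)\ge c_*R/(Kn).
\]
The columns of $W$ are differences of $m$ at consecutive vertices of this simplex. The datasets at these vertices are all within distance $d$ of the first of them, which we take as $D_0$. Lemma \ref{lem:moments}(iii) completes the proof.
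\end{proof}

\begin{corollary}\label{cor:upper}
If a log-concave $(\epsilon,\delta)$-DP mechanism is $K$-accurate on $RB$, then for every $j\le d$,
\[
R\le C_*K^2n\exp\left(\frac j{j+1}\beta_jn\right).
\]
\end{corollary}
\begin{proof}
Restricting the records to the first $j$ coordinates and projecting the output preserves all of the hypotheses, so we may take $j=d$. By Lemma \ref{lem:standard}(i),
\begin{equation}\label{eq:mse}
E\|M(D)-\bar x(D)\|^2\le CK^2(1+\diam(D))^2 .
\end{equation}
Unless $R\le C_*K$, Lemma \ref{lem:brouwer} applies with $CK$ in place of $K$. Some record of the resulting $D_0$ occurs at least $n/(d+1)$ times. So $D_0$ is within distance $dn/(d+1)$ of a dataset $D_1$ of diameter zero, and $\sigma(D_1)\le CK$ by \eqref{eq:mse}. Lemma \ref{lem:moments}(i) gives
\[
c_*R/(Kn)\le\sigma(D_0)\le C_*K\exp(d\beta_dn/(d+1)).\qedhere
\]
\end{proof}

This proves the upper bound in \eqref{eq:main}, and shows that it persists when $K=e^{o(n)}$. For mechanisms that are centered at a depth estimator, as those of Cumings-Menon (2022) are, we obtain a bound at every dataset.

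\begin{corollary}\label{cor:depth}
Let $n\ge d$ and $R\ge4\sqrt d$, and let $M$ be log-concave and $(\epsilon,\delta)$-DP. Suppose that $m(D)$ is the Tukey median for all datasets with records in $\Theta$, or that it is the deepest regression over $\Theta$ for all regression datasets. Then every such dataset satisfies
\[
\big(E\|M(D)-m(D)\|^2\big)^{1/2}\ge c_*\frac Rn\,e^{-\beta_dn}.
\]
\end{corollary}
\begin{proof}
Any two datasets are within distance $n$, so by Lemma \ref{lem:moments}(i) it suffices to find one $D_0$ with $\sigma(D_0)\ge c_*R/n$. The Tukey median lies in the convex hull of the data, so in that case Lemma \ref{lem:brouwer} applies with $K=1$.

For regression, split the records into $d$ nonempty groups with covariates $0,e_1,\dots,e_{d-1}$ and responses $\pm a$, where $a=R/(2\sqrt d)$. The matrix with rows $(1,x^\top)$ at these covariates has determinant one. In particular, the signs of $(1,x^\top)u$ can be chosen independently in the $d$ groups. The regression depth is therefore the sum over groups of the univariate halfspace depth of the fitted value. If each group has a strict majority response, the unique deepest fit passes through these responses, and its coefficient vector lies in $\Theta$.

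Let each group of $D_0$ have the smallest possible strict majority for $+a$. Replacing at most two records reverses the majority in any one group. The $d$ resulting changes in the coefficient vector form a matrix $W$ with $|\det W|=(2a)^d$. Lemma \ref{lem:moments}(iii) gives $\sigma(D_0)\ge c_*R$.
\end{proof}

\subsection{Estimators with Noise of a Fixed Shape}

\begin{lemma}\label{lem:fixed}
The range exponent of the mechanisms of fixed shape is $\beta_d/2$.
\end{lemma}
\begin{proof}
Let $f$ be the coordinatewise median. After fewer than $n/2$ records of $D$ are replaced, $f$ still lies in the smallest coordinate box containing $D$. Hence
\[
S^\star_{f,\beta}(D)\le\sqrt d\,\max\{\diam(D),\,2Re^{-\beta(n/2-1)}\}.
\]
For any $\beta<\beta_d$ and $R=e^{\beta n/2}$, Theorem \ref{thm:attain} now gives a $K$-accurate mechanism with $K$ independent of $n$.

Conversely, let $M$ have fixed shape and be $K$-accurate. Pass from $n$ copies of $-Re_1$ to $n$ copies of $Re_1$ one record at a time. If $R\ge CK$, then by \eqref{eq:mse} some step moves the first coordinate of $m$ by at least $R/n$. By Lemma \ref{lem:moments}(ii), the first coordinate of $M$ has standard deviation at least $c_*R/n$ there. At the two ends of the path this standard deviation is at most $CK$. Since the shape is fixed, it is proportional to $\sigma(D)$. One of the ends is within distance $n/2$, so Lemma \ref{lem:moments}(i) gives $R\le C_*Kne^{\beta_dn/2}$.
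\end{proof}

\begin{remark}
For the Tukey median $f$, the exponent in Corollary \ref{cor:depth} is tight to within a factor of four on symmetric samples. We use the depth argument of Cumings-Menon (2022, Remark 1). Let $h$ be the maximum depth in $D$. After $k$ records are replaced, the new median has depth at least $h-2k$ in $D$, so it lies in the convex hull of $D$ when $2k<h$. Thus $S^\star_{f,\beta}(D)\le\max\{\diam(D),2Re^{-\beta(h/2-1)}\}$. For samples from a centrally symmetric density, $h/n\to1/2$. Choosing $\beta$ close to $\beta_d$ in Theorem \ref{thm:attain} makes the term involving $R$ tend to zero whenever $R=e^{\lambda n}$ with $\lambda<\beta_d/4$.
\end{remark}

\begin{example}
Take $\epsilon=4$ and $\delta=10^{-6}$. When $d\beta_d\le\epsilon$, \eqref{eq:loss} and \eqref{eq:ell} show that $b=\beta_d$ solves
\[
\delta=e^{-t}(1-e^{-b})\quad(d=1),\qquad \delta=e^{-t}\big(1-e^{-2b}+t(1-e^{-b})\big)\quad(d=2),
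\]
where $t=(\epsilon+db)/(e^b-1)$. This gives $\beta_1\approx0.296$ and $\beta_2\approx0.261$, so $0.13\le\Lambda_2\le0.15$. At these privacy parameters, the diameters reported for simple regression in Table 2 of Cumings-Menon (2022) grow roughly like $e^{0.04n}$. By Corollary \ref{cor:depth}, no log-concave mechanism centered at the deepest regression can tolerate growth like $e^{0.27n}$.
\end{example}

\subsection{An Estimator with Ellipsoidal Noise}

The factor $1/2$ in Lemma \ref{lem:fixed} comes from datasets split evenly between two distant points. There the noise has to be large only along the line through the two points. In high dimensions, stretching one direction costs far less privacy than stretching all of them, and Algorithm \ref{alg} takes advantage of this. Apart from sorting and one matrix square root, it uses $O(nd^2)$ arithmetic operations.

\begin{algorithm}[ht]
\DontPrintSemicolon
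\SetKwInOut{Input}{input}
\SetKwInOut{Output}{return}
\Input{$(D,R,\lambda,\alpha)$}
Sort the records lexicographically as $x_1,\dots,x_n$\;
$H\gets\operatorname{diag}(1,R^2,\dots,R^2)\in\rr^{(d+1)\times(d+1)}$\;
\For{$i\in\{1,\dots,n\}$}{
$\xi\gets(1,x_i^\top)^\top$\;
$H\gets H+(e^{2\lambda}-1)\,\xi\xi^\top/(\xi^\top H^{-1}\xi)$\;
}
Define $t,\theta,V$ by $H=t\begin{pmatrix}1&\theta^\top\\ \theta&V+\theta\theta^\top\end{pmatrix}$\;
Draw $Z$ with density proportional to $\exp(-\|z\|)$\;
\Output{$\theta+(e^{2\lambda}/\alpha)V^{1/2}Z$}
\caption{DPEllipsoid}\label{alg}
\end{algorithm}

We first show that the shape matrices of neighbors differ by a scalar factor, together with a distortion whose total size does not depend on $d$.

\begin{lemma}\label{lem:stable}
Let $(t,\theta,V)$ and $(t',\theta',V')$ be computed from neighboring datasets. Then $\|V'^{-1/2}(\theta-\theta')\|\le e^{2\lambda}$. Also, the eigenvalues of $V'^{-1}V$ can be written as $e^{2(b+s_j)}$, where
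\[
|b|\le\lambda,\qquad\sum_j(s_j)_+\le\lambda,\qquad\sum_j(s_j)_-\le\lambda .
\]
\end{lemma}
\begin{proof}
Let $U_x$ denote the update for the record $x$, acting on positive definite matrices. It has three properties. First, $U_x(H)\succeq H$. Second, it preserves the order $\preceq$, because inversion reverses that order. Third, $\det U_x(H)=e^{2\lambda}\det H$ by the matrix determinant lemma.

Let $H,H'$ be the final matrices for the two datasets. Both sorted datasets are subsequences of one sorted list of $n+1$ records; let $J$ be the final matrix for that list. The three properties give
\[
H\preceq J,\qquad H'\preceq J,\qquad\det J=e^{2\lambda}\det H=e^{2\lambda}\det H' .
\]
The eigenvalues of $H'^{-1}J$ are at least one and have product $e^{2\lambda}$. Hence $H\preceq J\preceq e^{2\lambda}H'$, and likewise $H'\preceq e^{2\lambda}H$. In particular $t'/t=e^{2b}$ with $|b|\le\lambda$. Evaluating $H\preceq e^{2\lambda}H'$ at the vector $(-u^\top\theta',u^\top)^\top$ gives
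\[
(u^\top(\theta-\theta'))^2\le e^{4\lambda}u^\top V'u\qquad\text{for all }u,
\]
which is the first assertion.

Let $S=tV$, $S'=t'V'$, and $S_J$ be the Schur complements of the first diagonal entry in $H$, $H'$, and $J$. Schur complements preserve $\preceq$, so $S\preceq S_J$ and $S'\preceq S_J$. If $t_J\ge t'$ is the first entry of $J$, then
\[
\det S_J/\det S'=e^{2\lambda}t'/t_J\le e^{2\lambda}.
\]
So the eigenvalues of $S'^{-1}S_J$ are at least one and have product at most $e^{2\lambda}$. Taken in order, they dominate the eigenvalues $e^{2s_j}$ of $S'^{-1}S$. This proves $\sum_j(s_j)_+\le\lambda$, and exchanging the datasets gives $\sum_j(s_j)_-\le\lambda$. Finally, $V'^{-1}V=e^{2b}S'^{-1}S$.
\end{proof}

\begin{theorem}\label{thm:ellipsoid}
Let $0<\gamma<\delta$ and $0<\lambda\le1$, and suppose that
\[
\alpha=\epsilon-\frac{\epsilon\lambda}{\beta_d(\epsilon,\delta-\gamma)}-36\lambda\log(2/\gamma)>0 .
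\]
Then Algorithm \ref{alg} is log-concave and $(\epsilon,\delta)$-DP. For every $0<\lambda'<\lambda$ there is a $K$ such that the algorithm is $K$-accurate with $R=e^{\lambda'n}$ for all large $n$. Consequently,
\begin{equation}\label{eq:ellipsoid}
\Lambda_d\ge\min\left\{1,\left(\frac1{\beta_d(\epsilon,\delta-\gamma)}+\frac{36\log(2/\gamma)}\epsilon\right)^{-1}\right\}.
\end{equation}
\end{theorem}
\begin{proof}
The output is an affine image of $Z$, so it is log-concave.

\emph{Privacy.} Put $\epsilon_1=\epsilon\lambda/\beta_d(\epsilon,\delta-\gamma)$ and $\epsilon_2=36\lambda\log(2/\gamma)$. Write $Z=GU$, where $U$ is uniform on the unit sphere and independent of $G$. In the notation of Lemma \ref{lem:stable}, and after a rotation of $U$, the privacy loss of $V^{1/2}Z$ against $V'^{1/2}Z$ is
\[
\ell=G(e^bN-1)-db-\sum_js_j,\qquad N=\Big(\sum_je^{2s_j}U_j^2\Big)^{1/2}.
\]
Let $w_j=e^{2(s_j)_+}-1$, so that $\sum_jw_j\le e^{2\lambda}-1$. Since $N-1\le(N^2-1)/2$, comparison with \eqref{eq:ell} gives
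\[
\ell\le\ell_b+\frac{e^\lambda}2\sum_jw_jGU_j^2+\lambda .
\]
For every integer $k\ge1$,
\[
E(GU_j^2)^k=\prod_{i=0}^{k-1}\frac{(d+i)(1/2+i)}{d/2+i}\le\prod_{i=0}^{k-1}(1+2i),
\]
and the right side is the $k$th moment of a $\chi^2_1$ variable. Hence $E\exp(GU_j^2/4)\le\sqrt2$. By Jensen's inequality the same bound holds for any convex combination of the variables $GU_j^2$. Such a combination therefore exceeds $4\log(2/\gamma)$ with probability at most $\gamma$. Outside an event of probability $\gamma$, using $\lambda\le1$,
\[
\ell\le\ell_b+2e^\lambda(e^{2\lambda}-1)\log(2/\gamma)+\lambda\le\ell_b+\epsilon_2 .
\]
Lemma \ref{lem:beta}(ii) gives $|b|\le\lambda\le\beta_d(\epsilon_1,\delta-\gamma)$, and so
\[
E(1-e^{\epsilon_1+\epsilon_2-\ell})_+\le E(1-e^{\epsilon_1-\ell_b})_++\gamma\le\delta .
\]
By \eqref{eq:loss},
\[
P(M(D)\in A)\le e^{\epsilon_1+\epsilon_2}P\big(\theta+(e^{2\lambda}/\alpha)V'^{1/2}Z\in A\big)+\delta .
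\]
By the first assertion of Lemma \ref{lem:stable}, replacing $\theta$ with $\theta'$ changes the density on the right by a factor of at most $e^\alpha$. Since $\epsilon_1+\epsilon_2+\alpha=\epsilon$, the mechanism is $(\epsilon,\delta)$-DP.

\emph{Accuracy.} Let $H_i,t_i,\theta_i,V_i$ be the values after $i$ updates, and let $\rho=1+\diam(D)$. The matrix $H_i/t_i$ is the second moment matrix of $(1,Y_i^\top)^\top$, where $Y_i$ is drawn from $N(0,R^2I)$ with probability $1/t_i$ and is otherwise one of the records. Thus $Y_i$ has mean $\theta_i$ and covariance $V_i\succeq R^2I/t_i$, and every record $x$ satisfies $\|x-\theta_i\|\le\rho+R/t_i$. Inverting $H_{i-1}$ in block form shows that
\[
t_i=t_{i-1}\left(1+\frac{e^{2\lambda}-1}{1+h_i}\right),\qquad
h_i=\|V_{i-1}^{-1/2}(x_i-\theta_{i-1})\|^2\le\frac{2\rho^2t_{i-1}}{R^2}+\frac2{t_{i-1}} .
\]

Choose $\eta\in(0,1)$ so small that $q=1+(e^{2\lambda}-1)/(1+4\eta)$ exceeds $e^{2\lambda'}$. We claim that $t_n\ge\eta R^2/\rho^2$ for all $D$ once $n$ is large. Suppose not. The $t_i$ increase from $t_0=1$, so $h_i\le2\eta+2/t_{i-1}\le4$ for all $i$. Hence $t_i$ grows geometrically, and it passes $1/\eta$ within a number of steps $i_0$ that depends only on $\lambda$ and $\eta$. From then on $h_i\le4\eta$, so
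\[
t_n\ge q^{n-i_0}>e^{2\lambda'n}=R^2
\]
for large $n$. This contradicts $t_n<\eta R^2/\rho^2$ and proves the claim. It follows that
\[
\|\theta-\bar x(D)\|^2+\operatorname{tr}V=E\|Y_n-\bar x(D)\|^2\le\rho^2+\frac{(d+1)R^2}{t_n}\le\left(1+\frac{d+1}\eta\right)\rho^2 .
\]
Since $Z$ has mean zero and covariance $(d+1)I$, Markov's inequality gives $K$-accuracy with $K$ independent of $n$. The bound \eqref{eq:ellipsoid} is the supremum of the admissible $\lambda$.
\end{proof}

By \eqref{eq:ellipsoid} and Lemma \ref{lem:beta}(iv), $\liminf_{d\to\infty}\sqrt d\,\Lambda_d\ge\tau(\epsilon,\delta-\gamma)$. Letting $\gamma\to0$ and using $\Lambda_d\le\beta_d$ gives $\Lambda_d\sim\beta_d\sim\tau/\sqrt d$. This completes the proof of Theorem \ref{thm:main}.

\section{Discussion}\label{sec:disc}

The slowly varying noise scale of the smooth sensitivity framework is forced by log-concavity, and its best possible rate is $\beta_d$. As a result, the feasible set of a log-concave location estimator can grow exponentially in the sample size but no faster. The exponent is at most $\beta_d$, and it approaches this value in high dimensions.

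The results have several limits. For fixed $d\ge2$, $\epsilon$, and $\delta$, we determine $\Lambda_d$ only to within a factor of $2d/(d+1)$. The constants in Corollaries \ref{cor:upper} and \ref{cor:depth} depend on $d$, so these are statements about large $R$. Their proofs also use the behavior of the estimator on widely spread datasets. When accuracy is required only at one known scale, our arguments give only the bound $\beta_1/2$ on the exponent. Algorithm \ref{alg} locates the data to within a multiple of their diameter, and we have not shown that its exponent is compatible with a parametric rate of convergence. Finally, the lower bounds concern the distribution of the released estimate itself. Nonlinear post-processing and adaptive composition need not preserve log-concavity, and so can avoid them.

\appendix
\section{Probability Bounds on the Gamma Distribution}\label{app}

This appendix proves parts (iii) and (iv) of Lemma \ref{lem:beta}.

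\emph{Lower bounds.} The chi-square bounds of Laurent and Massart (2000), applied to $2G$, state that
\[
P(G\ge d+\sqrt{2dL}+L)\le\delta,\qquad P(G\le d-\sqrt{2dL})\le\delta .
\]
For $b>0$, each of the losses $\ell_b$ and $\ell_{-b}$ in \eqref{eq:ell} is therefore at most
\begin{equation}\label{eq:tail}
(e^b-1)(L+\sqrt{2dL})+d(e^b-1-b)
\end{equation}
with probability at least $1-\delta$. By \eqref{eq:loss}, $\beta_d\ge b$ whenever \eqref{eq:tail} is at most $\epsilon$.

Under \eqref{eq:usual} we have $L>9$. The choice $b=\epsilon/(2(L+\sqrt{dL}))$ is then below $1/24$, and \eqref{eq:tail} is at most $1.03\,\epsilon/\sqrt2+\epsilon^2/(4L)<\epsilon$. This is the lower bound in (iii). For fixed $d$, $\epsilon$, and $\eta\in(0,1)$, the choice $b=(1-\eta)\epsilon/L$ works for all small $\delta$. Hence $\liminf_{\delta\to0}L\beta_d\ge\epsilon$.

\emph{Upper bounds.} Since the derivative of $tF'(t)$ is $(d-t)F'(t)$,
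\[
h(t):=\frac{tF'(t)}{1-F(t)}=E(G-d\mid G>t).
\]
So $h$ is increasing and $h(t)\ge t-d$. Let $0<s<s'<1$ satisfy $s'\ge e^\epsilon s+\delta$, and put $t_0=Q(1-s')$ and $t_1=Q(1-s)$. Then $\phi(1-s)\ge1-s'$ and $\log(s'/s)=\int_{t_0}^{t_1}h(t)\,dt/t$. Taking $p=1-s$ in \eqref{eq:beta} gives
\begin{equation}\label{eq:hazard}
\beta_d\le\log(t_1/t_0)\le\frac{\log(s'/s)}{h(t_0)} .
\end{equation}
With $s=\delta/\eta$ and $s'=(e^\epsilon+\eta)s$, we have $h(t_0)\ge t_0-d\sim L$ as $\delta\to0$. Letting $\eta\to0$ afterward shows that $\limsup_{\delta\to0}L\beta_d\le\epsilon$. This proves the first limit in (iv).

Now assume \eqref{eq:usual}, and take $s=\delta/\epsilon$ and $s'=e^{2\epsilon}s\le\sqrt\delta$. Write $h=h(t_0)$ and $y=h/\sqrt d$. Since $s'<1/e$, Lemma \ref{lem:standard}(iii) gives $d\le t_0\le d+h$. The function $t^de^{-t}$ decreases for $t\ge d$, and $d!\le e\,d^{d+1/2}e^{-d}$. Therefore
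\[
hs'=t_0F'(t_0)\ge\frac{(d+h)^de^{-d-h}}{\Gamma(d)}\ge\frac{\sqrt d}e\exp\left(-\min\{h,y^2/2\}\right).
\]
Taking logarithms and using $1+\log y\le y$,
\[
L/2\le\log(1/s')\le y+\min\{h,y^2/2\}.
\]
As $y\le h$, this gives $h\ge L/4$. As $L/2>4$, it also forces $y\ge2$, and then $y^2\ge L/2$. Together these give $L+\sqrt{dL}\le(4+\sqrt2)h$. Now \eqref{eq:hazard} yields $\beta_d\le2\epsilon/h\le11\epsilon/(L+\sqrt{dL})$, which completes (iii).

\emph{Large dimension.} Fix $x>0$. By the central limit theorem, both $\ell_{x/\sqrt d}$ and $\ell_{-x/\sqrt d}$ converge in distribution to $N(x^2/2,x^2)$. This is the distribution of the privacy loss between $N(0,1)$ and $N(x,1)$. The integrand in \eqref{eq:loss} is bounded and continuous, so its expectation converges to the value for this Gaussian pair. That value increases continuously and strictly from $0$ to $1$ as $x$ ranges over $(0,\infty)$, and it equals $\delta$ at $x=\tau$. Thus $\tau$ is continuous in $\delta$, and Lemma \ref{lem:beta}(i) gives $\sqrt d\,\beta_d\to\tau$. \qed

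\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Alabi, D., Kothari, P. K., Tankala, P., Venkat, P., and Zhang, F. (2023). Privately estimating a Gaussian: efficient, robust, and optimal. \emph{STOC}.

Asi, H. and Duchi, J. C. (2020). Near instance-optimality in differential privacy. arXiv:2005.10630.

Awan, J. and Dong, J. (2022). Log-concave and multivariate canonical noise distributions for differential privacy. arXiv:2206.04572.

Awan, J. and Ramasethu, A. (2023). Optimizing noise for $f$-differential privacy via anti-concentration and stochastic dominance. arXiv:2308.08343.

Barlow, R. E. and Proschan, F. (1975). \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston.

Borell, C. (1974). Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik}, 12.

Bun, M., Nissim, K., Stemmer, U., and Vadhan, S. (2015). Differentially private release and learning of threshold functions. \emph{FOCS}.

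Bun, M. and Steinke, T. (2019). Average-case averages: private algorithms for smooth sensitivity and mean estimation. arXiv:1906.02830.

Chase, Z., Moran, S., and Yehudayoff, A. (2023). Stability and replicability in learning. \emph{FOCS}.

Crandall, M. G. and Tartar, L. (1980). Some relations between nonexpansive and order preserving mappings. \emph{Proceedings of the AMS}, 78.

Cumings-Menon, R. (2022). Differentially private estimation via statistical depth. arXiv:2207.12602.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006a). Calibrating noise to sensitivity in private data analysis. \emph{TCC}.

Dwork, C., Kenthapadi, K., McSherry, F., Mironov, I., and Naor, M. (2006b). Our data, ourselves: privacy via distributed noise generation. \emph{EUROCRYPT}.

Fradelizi, M., Madiman, M., and Wang, L. (2016). Optimal concentration of information content for log-concave densities. \emph{High Dimensional Probability VII}.

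Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. \emph{STOC}.

Hlad\'ik, R. and T\v{e}tek, J. (2024). Smooth sensitivity revisited: towards optimality. arXiv:2407.05067.

Karwa, V. and Vadhan, S. (2018). Finite sample differentially private confidence intervals. \emph{ITCS}.

Khachiyan, L. G. (1996). Rounding of polytopes in the real number model of computation. \emph{Mathematics of Operations Research}, 21.

Kothari, P. K., Manurangsi, P., and Velingker, A. (2022). Private robust estimation by stabilizing convex relaxations. \emph{COLT}.

Kuhn, H. W. (1960). Some combinatorial lemmas in topology. \emph{IBM Journal of Research and Development}, 4.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 28.

Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures and Algorithms}, 30.

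Nissim, K., Raskhodnikova, S., and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. \emph{STOC}.

Rousseeuw, P. J. and Hubert, M. (1999). Regression depth. \emph{Journal of the American Statistical Association}, 94.

Tukey, J. W. (1975). Mathematics and the picturing of data. \emph{Proceedings of the International Congress of Mathematicians}, 2.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. \emph{Annals of Statistics}, 15.

Vinterbo, S. A. (2022). Differential privacy for symmetric log-concave mechanisms. arXiv:2202.11393.

Yamamoto, A. and Shibuya, T. (2026). Smooth indistinguishable distributions for differentially private mechanisms. arXiv:2612.31386.
\par}

\end{document}
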